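# Local quadraticity determines the communication cost of strongly convex stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic objectives can be minimized on many devices with almost no communication. Sadchikov et al. showed that Local SGD keeps part of this advantage when the objective is $\varepsilon$-close to a quadratic. They also noticed that $\varepsilon$ often decays near the minimizer, and asked for a theory of this decay. We give one for smooth strongly convex problems. The number of communication rounds is governed by an explicit integral of $\varepsilon(t)$, the distance from a quadratic on the ball of radius $t$ around the minimizer. A single algorithm attains this integral for every profile $\varepsilon(\cdot)$, without knowing the profile. In high dimension, no randomized algorithm does better by more than a constant factor, down to a radius set by the noise. Below that radius the possible gain is at most doubly logarithmic, and we show that such a gain can occur.

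## 1 Introduction

### 1.1 General Words

Federated methods try to replace expensive communication by cheap local computation. The usual goal is *linear speedup*: $M$ devices should reach an error $M$ times smaller than one device would. For quadratic objectives, one final averaging is enough (Woodworth et al., 2020). For general objectives it is not.

Sadchikov, Beznosikov and Gasnikov interpolate between these cases. They split an $L$-smooth objective into a quadratic and an $\varepsilon L$-smooth remainder, and show that the drift term of Local SGD is multiplied by $\varepsilon$. Their examples show that one number does not tell the whole story. For the logistic loss, $\varepsilon$ tends to zero near the minimizer, while for a piecewise quadratic it stays constant. The later version of their paper (Sadchikov et al., 2024) leaves a theory with a position-dependent $\varepsilon$ as an open question. We answer this question for the class of all algorithms with intermittent communication.

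### 1.2 Problem Formulation

There are $M$ devices minimizing a common $\mu$-strongly convex, $L$-smooth function $F:\mathbb R^d\to\mathbb R$. They start from $x_0$ with $\|x_0-x_*\|\le D$. In each of $R$ rounds, every device makes $H$ sequential queries to a stochastic gradient oracle of variance at most $\sigma^2$. The devices then share everything they have seen. Queries may be arbitrary randomized functions of the available information. Put

$$T=RH,\qquad \kappa=\frac L\mu,\qquad r_1=\frac{\sigma}{\mu\sqrt T},\qquad r_M=\frac{\sigma}{\mu\sqrt{MT}}.$$

One device can reach error of order $\mu r_1^2$, and the statistical limit for $M$ devices is of order $\mu r_M^2$. We ask how large $R$ must be to reach error $\mu r^2$ for $r\in[r_M,r_1]$.

Our method has two primitives. The first is $\mathrm{MB}_b(x)$, the average of the $MHb$ stochastic gradients at $x$ collected in $b$ rounds. Its variance is at most $\sigma_b^2=\sigma^2/(MHb)$. The second is a finite difference of two independent stochastic gradients near a point $y$:

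$$P_s(w)=\frac{\|w\|}{s}\Big(\mathbf g\big(y+s\,w/\|w\|\big)-\mathbf g(y)\Big),\qquad P_s(0)=0.$$

**Algorithm 1** (target radius $r$, constant $C_0=10^5$)

1. For $\lfloor R/2\rfloor$ rounds, device 1 runs the multistage accelerated method of Ghadimi and Lan (2013) and obtains $x$. Set $z=x$, $t=r_1$ and $h=\bar h:=\max\{1,\,C_0\log(r_1/r)/R\}$.
2. While $t>r$, perform the following *trial*.
   - Set $\theta=1-e^{-2h}$, $\lambda=\mu(\theta^{-2}-1)$, $t^+=\max\{r,e^{-h}t\}$, $\nu=\theta r/t^+$ and $b=\lceil \nu R/C_0\rceil$. If fewer than $3b+40$ rounds remain, go to step 3.
   - Set $y=(x+\theta z)/(1+\theta)$, $\mathbf g_1=\mathrm{MB}_b(y)$ and $v=\mathrm{Solve}(y,\mathbf g_1,\lambda)$.
   - Draw two independent copies $\mathbf g_2,\mathbf g_3$ of $\mathrm{MB}_b(y+v)$.
   - If $\|\mathbf g_2+\lambda v\|\le\lambda\|v\|/2+10\sigma_b$, *accept*: set $x\leftarrow y+v$, then $z\leftarrow(1-\theta)z+\theta(x-\mathbf g_3/\mu)$, $t\leftarrow t^+$ and $h\leftarrow\min\{2h,\bar h\}$. Otherwise set $h\leftarrow h/2$.
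3. Return $\hat x=x$.

**Solve**$(y,\mathbf g,\lambda)$ runs on device 1 for 40 rounds. Set $\eta=\lambda/1000$, $s=\sigma/(\eta\sqrt H)$, $n=20H$ and $\gamma=1/(3\eta n(n+1))$. Starting from $w_{-1}=w_0=0$, compute

$$w_{i+1}=2w_i-w_{i-1}-\gamma\big(\mathbf g+\lambda w_i+P_s(w_i)\big),\qquad 0\le i<n.$$

Return $v=\sum_{i<n}\pi_iw_i$, where $\pi_i=2(n-i)/(n(n+1))$.

### 1.3 Related Work

Table 1: Rounds sufficient for linear speedup. Burn-in conditions are omitted, and $\tilde O$ hides logarithms.

| Reference | Closeness to a quadratic | Rounds |
|---|---|---|
| Woodworth et al. (2020) | exact | $1$ |
| Spiridonoff et al. (2021) | none | $O(M)$ for fixed $\kappa$ |
| Spiridonoff et al. (2021) | $C^2$ near $x_*$, sub-Gaussian noise | $1$ as $T\to\infty$, for fixed $M$ |
| Yuan and Ma (2020) | none | $\tilde O(M^{1/3})$ for fixed $\kappa$ |
| Ghadimi and Lan (2013), minibatched after a warm start | none | $O(\sqrt\kappa\log M)$ |
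| Sadchikov et al. (2024) | global $\varepsilon$ | $\tilde O(1+\varepsilon\kappa M)$ |
| **This work** | any unknown profile $\varepsilon(\cdot)$ | $O(1+\mathcal I_H(r_M))$, with lower bounds |

The closest lower bounds are those of Woodworth et al. (2021), for smooth convex objectives and for objectives with a globally Lipschitz Hessian. Novoselov et al. (2026a,b) treat interpolation and variational inequalities. These bounds lose powers of $\log M$, because a lucky device may advance many steps in one round. That loss is as large as the effects we need to measure. Bullins et al. (2021) exploit local quadratic structure, but they assume quasi-self-concordance and a Hessian-vector oracle.

Several of our tools are known.

- The outer step is the accelerated proximal extragradient step of Monteiro and Svaiter (2013). See Carmon et al. (2022) for an adaptive version.
- Solving the subproblem locally follows Shamir et al. (2014), Kovalev et al. (2022) and Bylinkin et al. (2024). Chen et al. (2022) approximate Newton steps by gradient differences.
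- Our count of random backtracking steps follows the approach of Cartis and Scheinberg (2018).
- The lower bounds use the max-function of Nemirovski (1994), the chain of Nesterov (2004), and the random rotations and rare events of Arjevani et al. (2023) and Woodworth et al. (2021). Nested perturbations of a quadratic appear in one dimension in arXiv:2612.37288.

### 1.4 Specifics of the Locally Quadratic Case

Let $\varepsilon(t)$ measure the distance of $F$ from a quadratic on the ball of radius $t$ around $x_*$ (Assumption 3), and put $\omega=L\varepsilon$. Near $x_*$, a device that measures curvature over a distance $s$ incurs a bias of order $\omega(s)$. It also incurs a sampling error of order $\sigma/(s\sqrt H)$. The two balance at the *resolution* $s_H$, defined by

$$s_H\,\omega(s_H)=\sigma/\sqrt H.$$

Put $\delta=\omega(s_H)$ and $\omega_H=\max\{\omega,\delta\}$. Our complexity measure is

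$$\mathcal I_H(r)=\int_r^{r_1}\frac{dt}{t\,\log\big(1+\sqrt{\mu/\omega_H(t)}\big)}.$$

We write $\mathcal I_\infty(r)$ for the same integral with $\omega$ in place of $\omega_H$. The two coincide when $r\ge s_H$.

## 2 Contributions

We prove that:

a) $\mathcal I_H$ rounds suffice, up to a constant, with no knowledge of the profile;

b) for every profile, this is optimal up to a constant above the resolution, and up to a doubly logarithmic factor below it;

c) the doubly logarithmic factor cannot be removed in general.

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** Let Assumptions 1–3 hold, with $\varepsilon(s_H)\ge H^{-2}$ and $T\ge C\sqrt\kappa\log(2+\kappa D^2/r_1^2)$. Let $r\in[r_M,r_1]$. If

$$R\ge C\big(1+\mathcal I_H(r)\big),$$

then Algorithm 1 satisfies $F(\hat x)-F(x_*)\le C\mu r^2$ with probability at least $0.9$.

The condition on $\varepsilon(s_H)$ can always be met by replacing $\varepsilon$ with $\max\{\varepsilon,H^{-2}\}$.

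**Theorem 2.** Fix any profile $\varepsilon$, and let $L\ge5\mu$, $D\ge r_1$ and $0<r\le r_1$. Let $d$ be sufficiently large in terms of the other parameters. Suppose that an algorithm, which may know $\varepsilon$, achieves $F(\hat x)-F(x_*)\le10^{-6}\mu r^2$ with probability at least $1/2$ on every instance satisfying Assumptions 1–3. Then

$$\text{(a)}\quad R\ge c\,\mathcal I_\infty(r),\qquad\qquad \text{(b)}\quad R\ge \frac{c\,\mathcal I_H(r)}{\log\log(16MR)}.$$

**Theorem 3.** For every sufficiently large $M$, there are parameters and an algorithm satisfying the hypotheses of Theorem 2 with $R\le C\,\mathcal I_H(r)/\log\log(16MR)$.

In the corollaries, linear speedup means the conclusion of Theorem 1 with $r=r_M$. We assume that $M\ge C$ and that the side conditions on $\varepsilon,T,L,D$ in Theorems 1 and 2 hold at $R=1$. They then hold for all $R$.

**Corollary 1.** If $\varepsilon(r)\ge\varepsilon(s_H)/2$, then Theorems 1 and 2 match up to universal constants. In particular, for constant $\varepsilon$, linear speedup takes

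$$\Theta\Big(1+\frac{\log M}{\log(1+1/\sqrt{\kappa\varepsilon})}\Big)\quad\text{rounds.}$$

**Corollary 2.** Let $r_0=\sigma/(\mu\sqrt H)$ and $\kappa\varepsilon(t)=\min\{\kappa,\kappa_0(t/r_0)^\alpha\}$, where $0<\alpha\le1$ and $1\le\kappa_0\le\kappa$. If $\log M\le\kappa_0^{\alpha/7}$, then linear speedup takes $\Theta_\alpha\big(\kappa_0^{2/(4+\alpha)}\big)$ rounds.

For the Lipschitz profile $\omega(t)=\min\{L,Qt\}$, this is $\Theta\big((Q\sigma/(\mu^2\sqrt H))^{2/5}\big)$ rounds. In the stated range it depends on neither $L$ nor $M$.

## 3 Settings

**Assumption 1.** $F$ is $\mu$-strongly convex with $\mu>0$, and $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** Each query at $x$ uses fresh randomness and returns $\mathbf g(x)$ with $\mathbb E\mathbf g(x)=\nabla F(x)$ and $\mathbb E\|\mathbf g(x)-\nabla F(x)\|^2\le\sigma^2$, where $\sigma>0$.

A *profile* is a nondecreasing function $\varepsilon:(0,\infty)\to(0,1]$ such that $\varepsilon(t)/t$ is nonincreasing. Every concave function with values in $(0,1]$ qualifies. Profiles are continuous, so $s_H$ is well defined.

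**Assumption 3.** For a profile $\varepsilon$ and every $t>0$, there is a symmetric matrix $0\preceq A_t\preceq LI$ such that

$$\|\nabla F(x)-\nabla F(y)-A_t(x-y)\|\le L\varepsilon(t)\|x-y\|\qquad\text{whenever }\|x-x_*\|,\|y-x_*\|\le t.$$

Every $L$-smooth function satisfies this with $\varepsilon\equiv1$. The decomposition of Sadchikov et al. gives a constant profile. The bound $\|\nabla^2F(x)-\nabla^2F(x_*)\|\le\omega(\|x-x_*\|)$ is also sufficient.

## 4 Discussion

The integral assigns a price to each scale. Where $\kappa\varepsilon(t)\ge1$, halving the distance to $x_*$ costs about $\sqrt{\kappa\varepsilon(t)}$ rounds. Where $\kappa\varepsilon(t)\ll1$, a constant number of rounds shrinks the distance by a power of $\kappa\varepsilon(t)$.

Only a window of scales matters. Scales above $r_1$ need no communication. Below $s_H$ the price stops falling, up to the factor in Theorem 2(b). The instance that proves this saturation has a globally Lipschitz Hessian.

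The decay rate of $\varepsilon$ does not have to be estimated. The acceptance test makes every step safe, and the profile only determines how often the test is passed.

The results have limits. They concern optimal algorithms, and do not describe Local SGD itself. The upper bound holds with constant probability, assumes uniformly bounded variance, and has large constants. As in Woodworth et al. (2021), the lower bounds use high dimension and an oracle that need not come from convex sample losses.

## 5 Proofs

### 5.1 Notation

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and

$$\Phi(x,z)=F(x)-F(x_*)+\tfrac\mu2\|z-x_*\|^2,\qquad \psi(t)=\log\big(1+\sqrt{\mu/\omega_H(t)}\big).$$

We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The definition of a profile gives

$$\omega(t')\ge\omega(t)\min\{1,t'/t\},\tag{1}$$

and the same holds for $\omega_H$. Hence $\psi(te^{-u})\le\psi(t)+u/2$ for $u\ge0$, and therefore

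$$\int_{te^{-h}}^t\frac{dt'}{t'\psi(t')}\ge2\log\Big(1+\frac{h}{2\psi(t)}\Big).\tag{2}$$

### 5.2 Technical lemmas

**Lemma 1.** Let $\theta,\lambda,y$ be as in a trial, and fix any $v$. Put $x^+=y+v$ and $z^+=(1-\theta)z+\theta(x^+-\mathbf g_3/\mu)$. Taking the expectation over $\mathbf g_3$,

$$\mathbb E\Phi(x^+,z^+)\le(1-\theta)\Phi(x,z)+\frac{\theta^2}{2\mu}\Big(\|\nabla F(x^+)+\lambda v\|^2-\lambda^2\|v\|^2+\sigma_b^2\Big).$$

*Proof.* Put $g=\nabla F(x^+)$ and $u=(1-\theta)z+\theta x^+$. Strong convexity gives

$$F(x^+)-F(x_*)\le(1-\theta)(F(x)-F(x_*))+\langle g,x^+-(1-\theta)x-\theta x_*\rangle-\tfrac{\theta\mu}2\|x^+-x_*\|^2.$$

Expanding the square and using convexity of $\|\cdot\|^2$ gives

$$\tfrac\mu2\mathbb E\|z^+-x_*\|^2\le\tfrac{(1-\theta)\mu}2\|z-x_*\|^2+\tfrac{\theta\mu}2\|x^+-x_*\|^2-\theta\langle g,u-x_*\rangle+\tfrac{\theta^2}{2\mu}(\|g\|^2+\sigma_b^2).$$

Add the two inequalities and use $x^+-(1-\theta)x-\theta u=(1-\theta^2)v=\theta^2\lambda v/\mu$. ∎

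**Lemma 2.** In Solve, suppose that $\|y-x_*\|+s\le\varrho$ and $\eta\ge\max\{\omega(\varrho),L/H^2\}$. Put $A=A_\varrho$, $v_*=-(A+\lambda I)^{-1}\mathbf g$ and $e=(A+\lambda I)v+\mathbf g$. Then, for fixed $\mathbf g$,

$$\|e\|_{L^2}\le\lambda\|v_*\|/20.$$

*Proof.* Write $P_s(w_i)=Aw_i+\beta_i+\zeta_i$. The bias satisfies $\|\beta_i\|\le\eta\|w_i\|$. The $\zeta_i$ are martingale differences with conditional second moments at most $2H\eta^2\|w_i\|^2$.

Let $m=\max_{i\le n}\|w_i\|_{L^2}$, which is finite. We have $\sum\pi_j=1$ and $\sum\pi_j^2\le2/n$. So for any deterministic matrices with $\|W_j\|\le\pi_j$,

$$\Big\|\sum_jW_j(\beta_j+\zeta_j)\Big\|_{L^2}\le\eta m+\sqrt{4H/n}\,\eta m\le2\eta m.\tag{3}$$

Since $\gamma(L+\lambda)\le(H^2+1000)/(1200H^2)\le1$, we can write $2I-\gamma(A+\lambda I)=2\cos\Theta$, where $\Theta$ has spectrum in $(0,\pi/3]$. The recursion has the solution

$$w_i=v_*-\frac{\cos((i+\frac12)\Theta)}{\cos(\Theta/2)}v_*-\gamma\sum_{j<i}\frac{\sin((i-j)\Theta)}{\sin\Theta}(\beta_j+\zeta_j).$$

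The $j$-th coefficient in the last term has norm at most $\gamma(n-j)=\pi_j/(6\eta)$. By (3), $m\le(1+2/\sqrt3)\|v_*\|+m/3$, so $m\le4\|v_*\|$.

Summing the recursion with weights $\pi_i$ gives $e=-6\eta w_n-\sum\pi_i(\beta_i+\zeta_i)$. Hence $\|e\|_{L^2}\le8\eta m\le32\eta\|v_*\|$. ∎

### 5.3 Other Lemmas

The next lemma removes the advantage of lucky devices. Each hidden direction is spread over many coordinates, and the oracle reveals them one at a time.

Let $x_0=0$ and $k=\min\{H,\lceil\log_2(100MR)\rceil\}$. For $i\le R$, let $K_i,I_i,Z_i$ partition $\{1,\dots,n\}$, with $K_1=\emptyset$ and $K_i\cup I_i\subseteq K_{i+1}$. These are the known, current and future coordinates in round $i$. Call $y\in\mathbb R^n$ *$i$-admissible* if it vanishes on $Z_i$ and has at most $k$ nonzero entries in $I_i$.

For $U\in\mathbb R^{d\times n}$ with orthonormal columns, and $C^1$ functions $\Gamma,f$ with $\Gamma'(0)=0$, put

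$$F_U(x)=\Gamma(\|x\|)+\chi(\|x\|/S)\,f(U^\top x).$$

**Lemma 3.** Suppose that $F_U$ has minimizer $Uy_*$, with $\|y_*\|\le S$. Suppose that for all $i\le R$ and all $i$-admissible $y$ with $\|y\|\le2S$,

$$\|\nabla_{I_i}f(y)\|_1\le\frac\sigma4\sqrt{\frac kH},\qquad\|\nabla_{Z_i}f(y)\|\le\frac{\sigma}{40\sqrt{MT}}.\tag{4}$$

If $d$ is large enough, then for every algorithm there are $U$ and an oracle satisfying Assumption 2 such that $\|\hat x-x_*\|\ge\frac12\|(y_*)_{Z_R}\|$ with probability at least $0.9$.

*Proof.* **The oracle.** We have $\nabla F_U(x)=G(x,U^\top x)$, where

$$G(x,y)=\big[\Gamma'(\|x\|)+S^{-1}\chi'(\|x\|/S)f(y)\big]\frac{x}{\|x\|}+\chi(\|x\|/S)\,U\nabla f(y).$$

Let $\tilde y$ be $U^\top x$ with all entries of modulus at most $\alpha$ set to zero. By uniform continuity, every small enough $\alpha>0$ gives $\|\nabla F_U(x)-G(x,\tilde y)\|\le\sigma/(40\sqrt{MT})$ for $\|x\|\le2S$, uniformly in $d$ and $U$.

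If $\|x\|>2S$, or if $\tilde y$ is admissible for no $i$, the oracle returns the exact gradient. Otherwise take the least admissible $i$ and write $\nabla F_U(x)=g^0+g^1+g^2$ as follows:

- $g^0$ consists of the radial term and the $K_i$ terms of $G(x,\tilde y)$;
- $g^1=Ua$ consists of its $I_i$ terms;
- $g^2$ is the remainder, so $\|g^2\|\le\sigma/(20\sqrt{MT})$.

The oracle returns $g^0$ plus two independent terms. With probability $p=k/(6H)$, it draws $j$ with probability $|a_j|/\|a\|_1$ and adds $p^{-1}\|a\|_1\operatorname{sign}(a_j)Ue_j$. It adds nothing here if $a=0$. With probability $p'=1/(100MT)$, it adds $g^2/p'$. The reply is unbiased, and its variance is at most $3\sigma^2/8+\sigma^2/4$.

**The information revealed.** We have $\mathbb P(\mathrm{Bin}(H,p)>k)\le1/(100MR)$. This is trivial if $k=H$, and otherwise follows from $\binom Hkp^k\le2^{-k}$. So with probability at least $0.98$, no $p'$-coin succeeds and each device has at most $k$ successful $p$-coins in each round. Fix such oracle randomness and the algorithm's seed, and draw $U$ uniformly.

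Consider an idealized run. In round $i$, each device has a set $W$, consisting of $K_i$ and the indices drawn for it so far in this round. Its replies are computed after zeroing the entries of $\tilde y$ outside $W$. The resulting vector is always $i$-admissible.

By induction, for each fixed set $W_0$, the event $\{W=W_0\}$ and the query on this event depend only on the columns indexed by $W_0$. Given these columns, any other column is uniform on the unit sphere of their orthogonal complement. Its inner product with a query of norm at most $2S$ has second moment at most $4S^2/(d-n)$. The same holds for the output, with $W=K_R\cup I_R$.

For large $d$, all these inner products have modulus at most $\alpha$ with probability at least $0.99$. On this event the real and idealized runs coincide. Then either $\|\hat x\|>2S$, in which case $\|\hat x-x_*\|\ge\|y_*\|$, or $\|\hat x-x_*\|\ge\|(y_*)_{Z_R}\|-\alpha\sqrt n$. Take $\alpha$ small and fix $U$ by averaging. ∎

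**Lemma 4.** Let $L\ge5\mu$. Let $f_0$ be Lipschitz with a Lipschitz gradient, and let $\nabla f_0(y_*)=-y_*$. Suppose that almost everywhere

$$\nabla^2f_0(y)\succeq-\tfrac14I,\qquad\|\nabla^2f_0(y)\|\le\frac{\omega(\|y-y_*\|)}{4\mu}.$$

Take $\Gamma(t)=\mu t^2$ and $f=2\mu f_0$. For large $S$, independent of $d$, the function $F_U$ satisfies Assumptions 1 and 3 and has minimizer $Uy_*$.

*Proof.* We have $\nabla^2F_U=2\mu I+2\mu\chi\,U\nabla^2f_0U^\top+E$, where $E$ collects the derivatives of the cutoff. The matrix $E$ vanishes for $\|x\|\le S$. Its norm is $O(1/S)$ because $f_0$ is Lipschitz. So for large $S$, $\|E\|\le\frac12\min\{\mu,\omega(\|x-Uy_*\|)\}$.

It follows that $\mu I\preceq\nabla^2F_U\preceq(5\mu/2+L/2)I\preceq LI$. Also $\nabla F_U(Uy_*)=0$, and Assumption 3 holds with $A_t=2\mu I$. ∎

### 5.4 Proof of Theorem 1

We use the following result of Ghadimi and Lan (2013). Under Assumptions 1 and 2, their multistage method reaches expected error $\epsilon$ in $O(\sqrt\kappa\log(2+LD^2/\epsilon)+\sigma^2/(\mu\epsilon))$ queries. Hence $X=2\Phi(x,z)/(\mu t^2)$ has expectation $O(1)$ after the warm start.

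**Step 1: every trial is safe.** Let $\xi_1,\xi_2$ be the noise in $\mathbf g_1,\mathbf g_2$. On acceptance, $\|\nabla F(y+v)+\lambda v\|\le\lambda\|v\|/2+10\sigma_b+\|\xi_2\|$. Therefore

$$\|\nabla F(y+v)+\lambda v\|^2-\lambda^2\|v\|^2\le2(10\sigma_b+\|\xi_2\|)^2.$$

A rejection leaves $X$ unchanged. We also have $(t^+)^2\ge(1-\theta)t^2$ and $\sigma_b^2=\mu^2r_M^2R/b\le C_0\mu^2r^2/\nu$. Conditionally on the past, Lemma 1 gives

$$\mathbb EX^+\le X+\frac{243\,\theta^2\sigma_b^2}{\mu^2(t^+)^2}\le X+243C_0\nu.$$

The executed trials satisfy $\sum\nu\le C_0\sum b/R\le C_0$. Thus $X+243C_0(C_0-\sum_{\rm past}\nu)$ is a nonnegative supermartingale. By the maximal inequality, there is a universal $\Lambda\ge1$ such that $X\le\Lambda^2$ throughout, with probability at least $19/20$.

This proves the theorem if $r\ge r_1/e$. Otherwise it remains to show that $t$ reaches $r$. From now on we count only trials that start before $X$ first exceeds $\Lambda^2$. In these trials, $\|y-x_*\|\le\Lambda t$.

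**Step 2: short steps are accepted.** Put $c_0=(5000\Lambda)^{-1/2}$ and $h_*(t)=c_0\psi(t)/2$. We claim that a trial with $h\le h_*(t)$ is accepted with probability at least $3/4$. For such a trial,

$$1+\sqrt{\mu/\lambda}\le\frac1{1-\theta}=e^{2h}\le1+c_0\sqrt{\mu/\omega_H(t)}.$$

Hence $\eta\ge5\Lambda\omega_H(t)\ge\delta\ge L/H^2$, and $s\le s_H$. By (1), Lemma 2 applies with $\varrho=5\Lambda\max\{t,s_H\}$.

With probability at least $22/25$, we have $\|\xi_1\|,\|\xi_2\|\le5\sigma_b$ and $\|e\|\le\lambda\|v_*\|/4$. On this event $\frac34\|v_*\|\le\|v\|\le\frac54\|v_*\|$. Since $\|\nabla F(y)-A(y-x_*)\|\le\eta\|y-x_*\|$, we also have

$$\|v_*\|\le2\|y-x_*\|+5\sigma_b/\lambda\le2\Lambda t+s_H.$$

So $\|y+v-x_*\|\le\varrho$, and

$$\|\mathbf g_2+\lambda v\|\le\eta\|v\|+\|e\|+10\sigma_b\le\lambda\|v\|/2+10\sigma_b.$$

This proves the claim.

If $\bar h>1$, then every trial has $h\le h_*(t)$. Indeed, $R\ge C\mathcal I_H(r)\ge C\log(r_1/r)/\psi(s_H)$ gives $\psi(s_H)\ge C\bar h/C_0\ge2\bar h/c_0$ for large $C$. In particular $\delta<\mu$, so $s_H\ge r_1$. Thus $\psi(t)=\psi(s_H)$ for all $t\le r_1$.

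**Step 3: the number of trials.** Let $\hat h$ be the largest number of the form $\bar h2^{-j}$, $j\ge0$, that does not exceed $h_*(t)$. It never decreases during the run. Call an acceptance *long* if $h\ge\hat h$. A long acceptance has $h=\bar h$ or $h>h_*(t)/2$. By the definition of $\bar h$ and by (2), their number is at most

$$N=1+R/C_0+O(\mathcal I_H(r)).$$

Let $V=|\log_2(h/\hat h)|$. Its initial value $V_0$ is zero if $\bar h>1$. Otherwise $V_0\le1+\log_2^+(1/h_*(r_1))=O(1+\mathcal I_H(r))$, by (2) with $t=r_1$ and $h=1$. Let $\hat h_0$ be the initial value of $\hat h$, and put

$$Y=V-\log_2(\hat h/\hat h_0)-3\cdot\#\{\text{long acceptances so far}\}.$$

Updating $\hat h$ cannot increase $Y$. The conditional expected change of $Y$ in a trial is at most $-1/2$ in each of three cases:

- If $h>\hat h$, a rejection contributes $-1$ and an acceptance at most $-2$.
- If $h=\hat h$, the expected change is at most $1-3\cdot\frac34$.
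- If $h<\hat h$, it is at most $-\frac34+\frac14$.

Since $Y$ starts at $V_0$ and stays above $-V_0-3N$, the expected number of trials is at most $4V_0+6N$.

**Step 4: the number of rounds.** An acceptance with $t^+>r$ has $\nu\le2(r/t^+-r/t)$, and always $\nu\le1$. So the accepted trials have $\sum\nu\le3$. If $\bar h>1$, Step 2 gives $\mathbb E\sum\nu\le4$ over all trials.

If $\bar h=1$, then $h/2\le\theta\le2h$ and $\nu\le2ehr/t$. A run of rejections following an acceptance of weight $\nu'$ therefore has total weight at most $16e\nu'$. An initial run has weight at most $4e$. In both cases $\mathbb E\sum\nu\le150$.

A trial costs at most $3\nu R/C_0+43\le R/4$ rounds. The expected total cost is at most

$$450R/C_0+43(4V_0+6N)\le708R/C_0+O(1+\mathcal I_H(r))\le R/100,$$

provided $C$ is large. Stopping with $t>r$ requires that the trials have already used $R/4$ rounds. By Markov's inequality this has probability at most $1/25$. So with probability at least $0.9$ we reach $t=r$ with $F(x)-F(x_*)\le\Lambda^2\mu r^2/2$. ∎

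### 5.5 Proof of Theorem 2

By strong convexity, the algorithm achieves $\|\hat x-x_*\|<r/700$ with probability at least $1/2$. We test it on three families. The first two give (a), and the third gives (b).

#### Family 1: scales where $\omega$ is large compared with $\mu$

For a small constant $c_1$, put

$$t_p=4^{-p}r_1/50,\qquad N_p=\min\big\{R,\lfloor c_1\sqrt{\omega(t_p)/\mu}\rfloor\big\}.$$

Let $P$ be the largest $p\ge1$ with $4^{1-p}r_1\ge r$ and $N_p\ge1$, or $P=0$ if there is none. We claim that

$$\sum_{p\le P}N_p<R.\tag{5}$$

Suppose otherwise.

*Construction.* Stage $p\le P$ has coordinates $t_p(u,w)$, where $w\in\mathbb R$ and $u\in\mathbb R^{n_p}$ with $n_p=2kN_p$. Split the entries of $u$ into $N_p$ groups of size $2k$, and put $b_j=3-i/N_p$ on the $i$-th group. Define

$$\mathcal L_\beta(u)=\max\Big\{\sum_j\pi_j\big(b_j-15\sqrt{n_p}\,u_j\big)-\frac{\beta k}2\|\pi\|^2:\ 0\le\pi_j\le\frac1k,\ \sum_j\pi_j=1\Big\}.$$

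This function is convex, and $\mathcal L_0-\beta/2\le\mathcal L_\beta\le\mathcal L_0$. For $\beta>0$ it is $450N_p/\beta$-smooth. Its gradient is $-15\sqrt{n_p}\,\pi$ for the optimal $\pi$, and has norm at most $15\sqrt{2N_p}$.

For $\phi\in\mathbb R^3$, let $\operatorname{smax}(\phi)$ be the maximum of $\langle q,\phi\rangle-\|q\|^2/2$ over probability vectors $q$. It is convex, nondecreasing and $1$-smooth, and it lies between $\max\phi-1/2$ and $\max\phi$. An entry more than $1$ below the largest gets weight zero, and we call it *inactive*.

Put $\bar u=\sum_ju_j/\sqrt{n_p}$ and $f_{P+1}=0$. Define recursively $f_p=t_p^2\operatorname{smax}(\phi_1,\phi_2,\phi_3)$, where

$$\phi_1=\mathcal L_{1/N_p}(u),\qquad\phi_2=\mathcal L_1(u)+8w-2,\qquad\phi_3=-\bar u-w+f_{p+1}/t_p^2.$$

The first entry forces $N_p$ rounds. The second covers the high curvature of the first near the minimizer. The third leads to the next stage. Every $f_p$ is convex.

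Let $y_*$ have $u=\mathbf 1/\sqrt{n_p}$ and $w=1$ in each stage, so that $\|y_*\|\le r_1\le D$. Backward induction gives $|f_p(0)|,|f_p(y_*)|\le3t_p^2$. At $y_*$ we have $\phi_1,\phi_2\le-6$ and $|\phi_3+2|\le3/16$. So only $\phi_3$ is active in each stage, and $\nabla f_1(y_*)=-y_*$.

*Curvature.* For a direction $e=(e_1,\dots,e_P)$ split by stages, put $E_p=\sum_{l\ge p}4^{p-l}\|e_l\|$. Young's convolution inequality gives $\sum_pE_p^2\le2\|e\|^2$. Since $N_p$ is nonincreasing, unrolling the recursion gives

$$t_p|D\phi_i[e]|\le C\sqrt{N_p}\,E_p\qquad\text{in stage }p.$$

Let $\varrho=\|y-y_*\|$. If $\varrho<ct_p/\sqrt{N_p}$, then only $\phi_3$ is active in stage $p$. If $\varrho\le t_p/2$, then $w\ge1/2$ and $\phi_1$ is inactive.

All these functions are $C^1$ and piecewise polynomial, so the chain rule applies to one-sided second derivatives along lines. It gives

$$D^2f_p[e,e]\le m_pE_p^2+D^2f_{p+1}[e,e],\qquad m_p=\begin{cases}0,&\varrho<ct_p/\sqrt{N_p},\\ CN_p,&ct_p/\sqrt{N_p}\le\varrho\le t_p/2,\\ CN_p^2,&\varrho>t_p/2.\end{cases}$$

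By (1), $\omega(\varrho)\ge c_1^{-2}\mu N_p^2\min\{1,\varrho/t_p\}$. So $m_p\le Cc_1^2\omega(\varrho)/\mu$ in all three cases. For small $c_1$, Lemma 4 applies with $f_0=f_1$.

*Information.* Order all groups by stage, and let $I_i$ be the $i$-th group. Let $K_i$ contain the earlier groups and the $w$-coordinates of the earlier stages. Take an $i$-admissible point, with $I_i$ in stage $p$. Then $w=0$ in stage $p$, all later stages vanish, and $I_i$ has at least $k$ zero entries.

Choosing $\pi$ uniform on $k$ of these entries, or uniform on all entries, shows that $\mathcal L_0(u)\ge2+\max\{0,-15\bar u\}$. Hence $\phi_1\ge3/2-\bar u$. Meanwhile $\phi_3\le3/16-\bar u$ and $\phi_2\le\phi_1-3/2$. So only $\phi_1$ is active.

The optimal $\pi$ for $\phi_1$ vanishes on later groups. Otherwise some zero entry $j\in I_i$ would have $\pi_j<1/k$. Moving mass to it from a later group would increase the objective at rate at least $(1-k\pi_j)/N_p>0$.

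The derivatives of $f_1$ in stages $p,\dots,P$ equal those of $f_p$ times a factor in $[0,1]$. Thus $f=2\mu f_1$ has $\nabla_{Z_i}f=0$ and

$$\|\nabla_{I_i}f\|_1\le30\mu t_p\sqrt{2kR}\le\tfrac\sigma4\sqrt{k/H}.$$

The $w$-coordinate of stage $P$ lies in $Z_R$. Lemma 3 gives an error of at least $t_P/2\ge r/400$, a contradiction. This proves (5).

*Conclusion.* By (5), no $N_p$ with $p\le P$ equals $R$. For $t\in[4^{-p}r_1,4^{1-p}r_1]$ we have $\omega(t)\le200\,\omega(t_p)$. Put $C_1=200/c_1^2$. If such a $t\ge r$ has $\omega(t)\ge C_1\mu$, then $p\le P$ and the interval contributes $O(N_p)$ to $\mathcal I_\infty(r)$. So the scales with $\omega(t)\ge C_1\mu$ contribute $O(R)$ in total.

#### Family 2: the remaining scales

For a small constant $c_2$, put $t_1=c_2r_1$ and $t_{i+1}=c_2t_i\min\{1,\omega(t_i)/\mu\}$. Take groups $I_1,\dots,I_{R+1}$ of size $2k$, with $K_i=\bigcup_{j<i}I_j$. Let $v_i$ equal $t_i/\sqrt{2k}$ on $I_i$ and zero elsewhere. Put $z_i=v_1+\dots+v_i$, $y_*=z_{R+1}$, and

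$$f_0(y)=-\langle v_1,y\rangle-\sum_{i=1}^R\chi\big(4\|y-z_i\|/t_i\big)\langle v_{i+1},y\rangle.$$

We have $\|y_*\|\le r_1$ and $\|z_i-y_*\|\le t_i/20$. Hence $\nabla f_0(y_*)=-y_*$.

The $i$-th summand has a nonzero Hessian only where $t_i/4\le\|y-z_i\|\le t_i/2$. There $t_i/5\le\|y-y_*\|\le t_i$, so these annuli are disjoint. Since $\langle v_{i+1},z_i\rangle=0$, the Hessian on the $i$-th annulus has norm at most $Ct_{i+1}/t_i$. By (1), Lemma 4 applies for small $c_2$.

An $i$-admissible $y$ has $\|y-z_j\|\ge t_j/\sqrt2$ for all $j\ge i$, so those summands vanish near $y$. On $I_i\cup Z_i$, the gradient is therefore a multiple of $v_i$ plus a multiple of $y_{I_i}$, each of norm at most $Ct_1$. Since $\mu r_1\le\sigma/\sqrt H$, condition (4) holds for small $c_2$.

Lemma 3 now forces $t_{R+1}\le r$. So $[r,r_1]$ is covered by $[t_1,r_1]$ and the $R$ intervals $[t_{i+1},t_i]$. The scales with $\omega\le C_1\mu$ contribute $O(1)$ on the first interval. On each of the others they contribute at most

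$$\frac{\log(1/c_2)+\log^+(\mu/\omega(t_i))}{\log\big(1+\sqrt{\mu/\min\{C_1\mu,\omega(t_i)\}}\big)}=O(1).$$

Together with Family 1, this proves (a).

#### Family 3: below the resolution

Put $\kappa_H=\delta/\mu$, $S=s_H=r_1\sqrt R/\kappa_H$ and $a_0=r_1/(1+\kappa_H)^3\le S$. Let $\Delta=c_3\delta$ for a small constant $c_3$.

*Construction.* Define

$$n_1=k,\qquad n_{i+1}=\big\lceil2n_i\max\{1,\sqrt{n_i}/k\}\big\rceil,$$

and let $J$ be the first index with $n_J\ge kMR$. After $O(\log 2k)$ steps we have $n_i\ge2k^2$, and from then on $n_{i+1}/k^2\ge(n_i/k^2)^{3/2}$. Hence $J=O(\log\log(16MR))$.

Take a large number of groups $I_1,I_2,\dots$, with $K_i=\bigcup_{j<i}I_j$. Each group consists of $J$ blocks of sizes $n_1,\dots,n_J$. List all blocks in order as $B_1,\dots,B_m$.

Fix a smooth odd function $\varphi$ with bounded derivatives, such that $\varphi(t)=t$ on $[-1,1]$, $|\varphi|\le2$ and $|\varphi'|\le1$. Put $\tau_i=S|B_i|^{-1/4}$ and

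$$\ell_0\equiv a_0,\qquad\ell_i(y)=\frac{\tau_i}{\sqrt{|B_i|}}\sum_{j\in B_i}\varphi(y_j/\tau_i),\qquad f=-\Delta\sum_{i=0}^{m-1}\ell_i\ell_{i+1}.$$

Thus $f$ is a quadratic chain on evenly spread vectors, but its links saturate on sparse ones.

*Curvature.* The blocks are disjoint and $\tau_i^2\sqrt{|B_i|}=S^2$. So the map $\ell=(\ell_1,\dots,\ell_m)$ satisfies $\|\ell(y)\|\le\|y\|$ and $\|D^p\ell\|\le CS^{1-p}$ for $p=1,2,3$.

By the product rule, $\tilde f(x)=\chi(\|x\|/S)f(U^\top x)$ has second derivative $O(\Delta)$ and third derivative $O(\Delta/S)$. Hence, for a universal $C_2$,

$$\|\nabla^2\tilde f(x)-\nabla^2\tilde f(x')\|\le C_2\Delta\min\{1,\|x-x'\|/S\}.$$

Near the origin $\tilde f$ is a quadratic chain, so $\nabla^2\tilde f(0)\succeq-2\Delta I$. Define $\Gamma$ by

$$\Gamma'(t)=t\gamma(t),\qquad\gamma(t)=\mu+2\Delta+\frac{2C_2\Delta\,t}{S+t}.$$

The Hessian of $\Gamma(\|x\|)$ is $\gamma(\|x\|)I+\gamma'(\|x\|)xx^\top/\|x\|\succeq\gamma(\|x\|)I$. It obeys the same continuity bound with another constant. So for small $c_3$ we have $\mu I\preceq\nabla^2F_U\preceq LI$, and by (1),

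$$\|\nabla^2F_U(x)-\nabla^2F_U(x')\|\le\delta\min\{1,\|x-x'\|/S\}\le\omega(\|x-x'\|).$$

Assumption 3 holds with $A_t=\nabla^2F_U(x_*)$.

*Information.* Let $y$ be admissible for some group, with $\|y\|\le2S$. For every block,

$$\|\nabla_{B_i}f\|_1\le\Delta\sqrt{|B_i|}\,(|\ell_{i-1}|+|\ell_{i+1}|).$$

Sum this over the current group. The block preceding the group, or $\ell_0$, contributes at most $2\Delta S\sqrt k$. A nonzero entry $y_j$ in the $i$-th block of the group contributes at most

$$2\Delta\sqrt{n_{i+1}/n_i}\,\min\{|y_j|,2Sn_i^{-1/4}\}\le2\sqrt3\,\Delta\big(|y_j|+2S/\sqrt k\big).$$

There are at most $k$ such entries, so the total is at most $16\Delta S\sqrt k$.

Among future blocks, only the first has a nonzero gradient. Its norm is at most $2\Delta S\sqrt{k/n_J}\le2\Delta S/\sqrt{MR}$. Since $\Delta S=c_3\sigma/\sqrt H$, condition (4) holds for small $c_3$.

*The minimizer.* By uniqueness and symmetry, $x_*=Uy_*$, where $y_*$ takes a constant value $a_i/\sqrt{|B_i|}$ on $B_i$. Strong convexity gives

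$$\|y_*\|\le\Delta a_0/\mu\le\min\{r_1,\,S/(1+\kappa_H)\}.$$

So $\varphi$ is in its linear range and the cutoff equals $1$. For small $c_3$, the number $\gamma_*=\gamma(\|y_*\|)$ lies in $[\mu+2\Delta,\,2\mu+2\Delta]$. The optimality conditions are $\gamma_*a_i=\Delta(a_{i-1}+a_{i+1})$, with $a_{m+1}=0$. Their solution is

$$a_i=a_0\frac{q^i-q^{2m+2-i}}{1-q^{2m+2}},\qquad q+\frac1q=\frac{\gamma_*}\Delta,\quad 0<q<1.$$

Here $q$ is bounded away from $1$ uniformly in $m$, and $1/q\le(1+\sqrt{2\mu/\Delta})^2$. For large $m$, $a_{JR+1}\ge a_0q^{JR+1}/2$. Lemma 3 forces $a_0q^{JR+1}\le r$, and therefore

$$\log(a_0/r)\le CJR\log(1+\kappa_H^{-1/2}).\tag{6}$$

*Conclusion.* Split $\mathcal I_H(r)$ into three ranges. The range $t\le a_0$ contributes $O(JR)$ by (6). The range $t\ge s_H$ contributes $O(R)$ by (a). The middle range is empty unless $r<s_H$, and it contributes at most

$$\frac{3\log(1+\kappa_H)}{\log(1+\kappa_H^{-1/2})}\le C\big(1+\sqrt{\kappa_H}\log(1+\kappa_H)\big).$$

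If $\kappa_H\le2R$, this is $O(R)$. Otherwise $r_1/s_H=\kappa_H/\sqrt R\ge\sqrt{\kappa_H}$, so $\mathcal I_\infty(r)\ge\frac12\sqrt{\kappa_H}\log\kappa_H$. The contribution is then again $O(R)$, by (a). This proves (b). ∎

### 5.6 Proof of Theorem 3

Let $u=\log M$ be large. Take

$$\mu=D=1,\quad L=5,\quad\omega(t)=\min\{5,t\},\quad\sigma^2=H=\lceil u\rceil,\quad r=M^{-1/4},\quad R=\lceil Cu/\log u\rceil.$$

Then $s_H=\delta=1$ and $\mathcal I_H(r)\ge u/4$, while $\log\log(16MR)=O(\log u)$. It remains to give an algorithm.

Assumption 3 implies $\|A_t-A_{t'}\|\le t+t'$. So $A=\lim_{t\to0}A_t=\nabla^2F(x_*)$ exists, and $I\preceq A\preceq5I$. The map $x\mapsto\nabla F(x)-Ax$ is $2t$-Lipschitz within distance $t$ of $x_*$.

First take $\lceil\sqrt u\rceil$ gradient steps of size $1/5$ using $\mathrm{MB}_1$. They give a point $y$ with $\|y-x_*\|_{L^2}\le(4/5)^{\sqrt u}+M^{-1/2}$.

Put $\varrho=e^{-u^{1/3}}$, $j=\lfloor\frac14\log_3u\rfloor$ and $s_i=u^{-3^i}$, so that $s_i\ge\varrho$ for $i\le j$. Now repeat the following two rounds. In the first, compute $\mathbf g=\mathrm{MB}_1(y)$. In the second, each device independently runs

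$$w_0=0,\qquad w_{i+1}=w_i-\tfrac15\big(\mathbf g+P_{s_i}(w_i)\big),\qquad i<j.$$

Then $y$ moves by the average of the vectors $w_j$.

Suppose that $\|y-x_*\|\le\varrho$, and fix $\mathbf g$. As an estimate of $Aw$, the probe $P_{s_i}(w)$ has bias at most $4s_i\|w\|$ and standard deviation at most $\sqrt{2H}\|w\|/s_i$. Induction gives $\|w_i\|_{L^2}\le u^{3^i-1}\|\mathbf g\|$. Each bias therefore has expected norm at most $4\|\mathbf g\|/u$, and

$$\|\mathbb Ew_j+A^{-1}\mathbf g\|\le\big((4/5)^j+4/u\big)\|\mathbf g\|.$$

The average over devices deviates from $\mathbb Ew_j$ by at most $u^{3^j}M^{-1/2}\|\mathbf g\|$ in $L^2$. Also $\|y-A^{-1}\nabla F(y)-x_*\|\le2\varrho\|y-x_*\|$. Combining these bounds,

$$\|y^+-x_*\|_{L^2}\le u^{-c}\|y-x_*\|+2M^{-1/2}.$$

Restricted to the event that no earlier iterate has left the ball of radius $\varrho$, the $L^2$ error stays below $2(4/5)^{\sqrt u}$. By Chebyshev's inequality, the probability of leaving within $u$ repetitions tends to zero. After $O(u/\log u)$ repetitions the restricted $L^2$ error is $O(M^{-1/2})=o(r)$. So the required accuracy holds with probability tending to one. ∎

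### 5.7 Proofs of the Corollaries

For the lower bounds on linear speedup, apply Theorem 2 with $r=C'r_M$ for a suitable constant $C'$. For $M\ge C$ we have $r\le r_1/2$ and $\log(r_1/r)\ge\frac14\log M$.

*Corollary 1.* The hypothesis gives $\omega_H\le2\omega$ on $[r,r_1]$, so $\mathcal I_H(r)\le\sqrt2\,\mathcal I_\infty(r)$. For constant $\varepsilon$, both integrals equal $\log(r_1/r)/\log(1+1/\sqrt{\kappa\varepsilon})$. ∎

*Corollary 2.* Here $r_1=r_0/\sqrt R$ and $\delta=\mu\kappa_0^{1/(1+\alpha)}\ge\mu$. Direct integration gives

$$\mathcal I_\infty(r_1/2)\ge c\sqrt{\kappa_0}\,R^{-\alpha/4},\qquad\mathcal I_H(r_M)\le C\Big(\alpha^{-1}\sqrt{\kappa_0}\,R^{-\alpha/4}+\kappa_0^{1/(2+2\alpha)}\log M\Big).$$

Since $\frac1{2+2\alpha}+\frac\alpha7\le\frac2{4+\alpha}$, the last term is $O(\kappa_0^{2/(4+\alpha)})$. Solving for $R$ in Theorems 1 and 2(a) gives the claim. ∎
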